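# Acute Channels and the Size of Finite Successively Refinable Information Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract:** An information bottleneck (IB) problem is successively refinable when its optimal representations can be nested, so that passing to a finer one discards nothing. We ask how many source symbols such a problem can have when the relevancy variable takes $k$ values. Alphabets are finite, and symbols with the same law $p(Y|x)$ are counted once. For strictly positive distributions and $k\ge3$, the maximum lies between $2^{k-2}+1$ and $2^{k-1}-1$. If zeros are allowed, it lies between a constant multiple of $3^k/\sqrt k$ and $3^k/2$. The reason is geometric: refinability forces the Kullback–Leibler divergences between the rows of $p(Y|X)$ to satisfy the triangle inequality, which says that the rows form no obtuse angle. Conversely, a positive channel satisfying the inequality strictly is refinable near the top of the information curve for every source, and along the whole curve for a suitable, highly non-uniform, full-support source. When the inequality fails, we compute the factor by which a large Lagrange parameter must grow for refinement to be possible, up to finitely many exceptional factors. For each smaller non-exceptional factor, we find the exact asymptotics of the unique information that is lost.

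**Keywords:** information bottleneck; successive refinement; unique information; acute sets; antipodal sets

## 1. Introduction

### 1.1. Conceptualisation and Outline

Consider a system that compresses a source $X$ into a representation $T$ in order to predict a relevancy variable $Y$. A *bottleneck* of parameter $\lambda$ is a solution of the IB problem [1]

$$\underset{q(T|X):\ T-X-Y,\ I(X;T)\le\lambda}{\arg\max}\ I(Y;T).$$

If the budget $\lambda$ grows, the system would like to reach the new optimum by adding to what it already knows. When it can, there is *successive refinement* (SR).

Charvin, Catenacci Volpi and Polani [2] characterised SR by an inclusion of convex hulls, and deduced that two-stage SR always holds when $|\mathcal X|=|\mathcal Y|=2$. In a typical classification task, however, there are many more inputs than labels. This suggests the following question.

> *With $k$ labels, how many distinguishable source symbols can a successively refinable IB problem have?*

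It is not evident that there is any bound. We show that for finite problems there is one, and that it comes from Erdős's problem on point sets without obtuse angles.

Section 2 relates SR to the triangle inequality for the rows of the channel (Theorems 1 and 2). Section 3 answers the question, to within a factor of two for positive distributions and a factor $O(\sqrt k)$ in general (Theorem 3). Section 4 computes the cost of an obtuse angle in terms of the soft SR of [2] (Theorem 4). Sections 5 and 6 discuss limitations and conclude. The longer proofs are in the appendices.

### 1.2. Related Work

SR originates in rate-distortion theory [3,4]. The closest antecedent we know for reading it off a distortion matrix is due to Koshelev [5], who found conditions for a ternary equiprobable source with a balanced distortion measure. There the matrix is given. In the IB, the reproduction points move with the trade-off parameter, and the number of labels constrains the matrix.

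SR of the IB was studied in [6–8]. Refinability is established in [2] for binary variables, for deterministic channels and, using [9], for Gaussian vectors. The findings of [2] on failures of SR and on the size of the unique information are numerical. Bottlenecks are also known explicitly for Hamming channels with uniform input [10], and can be taken binary whenever the source is binary [11]. We know of no earlier bound on the size of a refinable problem.

We use the convex envelope approach of Witsenhausen and Wyner [12], the usual rate-distortion dual [13], and the three-point identity for relative entropy [14]. The volume argument of Section 3 is that of Danzer and Grünbaum [15], and our examples are built from the acute sets of Gerencsér and Harangi [16]. The upper bound for Euclidean acute sets was recently improved [17]. We do not use that result, since our necessary condition is not Euclidean and allows right angles.

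### 1.3. Technical Preliminaries

#### 1.3.1. Notations and Conventions

All alphabets are finite, $n:=|\mathcal X|\ge2$, $k:=|\mathcal Y|$, and logarithms are natural. The *source* $p=p(X)$ always has full support. The *rows* $p_x:=p(Y|x)$ of the channel are assumed **pairwise distinct**; otherwise $n$ could be inflated by appending irrelevant noise to $X$. The channel is *positive* if all its entries are. We write

$$D_{xt}:=D(p_x\|p_t)\in[0,\infty],\qquad D_{\min}:=\min_{x\ne t}D_{xt}>0 .$$

Thus $D_{xt}<\infty$ exactly when $\operatorname{supp}p_x\subseteq\operatorname{supp}p_t$. For $r$ in the simplex $\Delta_{\mathcal X}$, let $\kappa r:=\sum_x r(x)p_x$. Inequalities between matrices are entrywise.

#### 1.3.2. General Facts and Notions

By [2, Proposition 1], there is SR for $0<\lambda_1<\dots<\lambda_L\le H(X)$ if and only if some bottlenecks with these parameters can be coupled into a Markov chain $X-T_L-\dots-T_1$. A problem is *refinable* if this holds for every such sequence.

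A finite subset of $\mathbb R^d$ is *acute* if $\langle a-b,c-b\rangle>0$ for all distinct points $a,b,c$ in it. It is *antipodal* if, for any two of its points, some linear function that is not constant on the set is minimal at one and maximal at the other. We use two published results.

- **(DG)** [15] An antipodal set in $\mathbb R^d$ has at most $2^d$ points, with equality only for the vertex set of a $d$-dimensional parallelotope.
- **(GH)** [16] For every $d\ge1$, there is an acute set of $2^{d-1}+1$ points in $\mathbb R^d$.

## 2. Exact Successive Refinement and the Triangle Inequality

### 2.1. Formal Framework and First Results

**Definition 1.** *A* triple *is a sequence $(x,z,t)$ of three distinct source symbols with $D_{xz}$ and $D_{zt}$ finite, so that $D_{xt}$ is finite too. Its* ratio *is $(D_{xt}-D_{zt})/D_{xz}$. Let $\mathcal R$ be the finite set of all ratios, and let*

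$$\rho^*:=\max(\{1\}\cup\mathcal R).$$

*The channel is* acute *if every ratio is less than $1$, and* obtuse *if $\rho^*>1$.*

A channel is therefore non-obtuse exactly when $D_{xt}\le D_{xz}+D_{zt}$ for all $x,z,t$. The terminology comes from the identity, valid for every triple,

$$D_{xz}+D_{zt}-D_{xt}=\sum_{y\in\operatorname{supp}p_z}\big(p_x(y)-p_z(y)\big)\log\frac{p_t(y)}{p_z(y)}. \tag{1}$$

The right-hand side plays the role of the inner product defining the angle at $p_z$.

Define $G_\beta(r):=\beta\sum_x r(x)D(p_x\|\kappa r)-H(r)$. Every representation satisfies

$$I(X;T)-\beta I(Y;T)=\sum_t q(t)\,G_\beta\big(q(X|t)\big)-G_\beta(p). \tag{2}$$

Our first step describes a full-dimensional face of the lower convex envelope of $G_\beta$.

**Proposition 1.** *Assume $D_{\min}<\infty$. There are $\beta_0,c>0$ and, for $\beta\ge\beta_0$, a vector $a_\beta$ and an invertible column-stochastic $n\times n$ matrix $Q_\beta$, smooth in $\beta$ and depending only on the channel, such that:*

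*(i) $Q_\beta(x,t)=0$ if $D_{xt}=\infty$. Otherwise $Q_\beta(x,t)=\exp(-\beta D_{xt}+\varepsilon_{xt}(\beta))$, where $\varepsilon_{xt}$ and its derivative are $O(e^{-c\beta})$.*

*(ii) $G_\beta(r)\ge\langle a_\beta,r\rangle$ on $\Delta_{\mathcal X}$, with equality exactly at the columns of $Q_\beta$.*

**Proof.** See Appendix A.1. We solve the self-consistent equations by the implicit function theorem, and then show that the solution is globally optimal. □

For the rest of Sections 2.1 and 2.2, assume $D_{\min}<\infty$. This holds for every positive channel and every obtuse channel.

Put $w_\beta:=Q_\beta^{-1}p$. Whenever $w_\beta\ge0$, let $T_\beta$ be the representation with joint law $Q_\beta(x,t)w_\beta(t)$, and let $\lambda(\beta):=I(X;T_\beta)$. As $\beta\to\infty$, $Q_\beta$ tends to the identity. Hence $w_\beta>0$ eventually, and (i) gives

$$H(X)-\lambda(\beta)=H(X|T_\beta)=\Theta\big(\beta e^{-\beta D_{\min}}\big). \tag{3}$$

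**Proposition 2.** *Let all Lagrange parameters be at least $\beta_0$.*

*(i) If $w_\beta\ge0$, then $T_\beta$ is the only bottleneck of parameter $\lambda(\beta)$, up to relabelling and merging symbols with equal decoders $q(X|t)$. The function $\lambda(\beta)$ is continuous and nondecreasing where defined, and strictly increasing for large $\beta$.*

*(ii) If $\beta_1<\dots<\beta_L$, $w_{\beta_1}\ge0$ and every $Q_{\beta_{i+1}}^{-1}Q_{\beta_i}$ is nonnegative, then all $T_{\beta_i}$ are defined and can be coupled as $X-T_{\beta_L}-\dots-T_{\beta_1}$.*

*(iii) For large $\beta_1<\beta_2$, there is SR for $(\lambda(\beta_1),\lambda(\beta_2))$ if and only if $Q_{\beta_2}^{-1}Q_{\beta_1}\ge0$.*

**Proof.** See Appendix A.2. Point (iii) is the convex hull characterisation of [2] in matrix form. □

In particular, the uniqueness and injectivity proposed in [2, Conjecture 1] hold near the top of the information curve when $D_{\min}<\infty$.

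### 2.2. The Pattern of Successive Refinement at High Resolution

We say that $(\beta_1,\beta_2)$ *refines* if there is SR for $(\lambda(\beta_1),\lambda(\beta_2))$.

**Theorem 1.** *Fix a channel with $D_{\min}<\infty$ and any source.*

*(i) If the channel is acute, then $\beta_0$ can be chosen, independently of the source, so that $Q_{\beta_2}^{-1}Q_{\beta_1}\ge0$ whenever $\beta_0\le\beta_1\le\beta_2$. Hence there is SR for all sequences of parameters close enough to $H(X)$.*

*(ii) There is a constant $C$ such that $(\beta_1,\beta_2)$ refines whenever $\beta_1\ge C$ and $\beta_2\ge\rho^*\beta_1+C$.*

*(iii) If a sequence of refining pairs $\beta_1<\beta_2$ satisfies $\beta_1\to\infty$ and $\beta_2/\beta_1\to\rho<\infty$, then $\rho\ge\rho^*$ or $\rho\in\mathcal R$.*

**Proof.** See Appendix A.3. The idea is that if $T_1$ is computed from $T_2$, then $x$ can be mistaken for $t$ by first being mistaken for $z$. This route has probability about $e^{-\beta_2D_{xz}-\beta_1D_{zt}}$, whereas optimality of $T_1$ allows only about $e^{-\beta_1D_{xt}}$. □

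By (3), $\beta_2/\beta_1$ is asymptotic to $\log H(X|T_{\beta_2})/\log H(X|T_{\beta_1})$. Apart from the exceptional ratios, a refinement must therefore raise the residual entropy to a power of at least about $\rho^*$. This happens after the last bifurcation, where the bottlenecks vary smoothly and have $n$ symbols.

For example, let the rows be Bernoulli laws with parameters $\frac14,\frac12,\frac34$. The only ratio in $[1,\infty)$ is

$$\rho^*=\frac{\log(3/2)}{\frac34\log3-\log2}\approx3.10 .$$

For any source and large $\beta$, the bottleneck $T_\beta$ can be refined into $T_{4\beta}$, but into no $T_{\beta'}$ with $\beta<\beta'\le3\beta$.

### 2.3. Refinability Along the Whole Curve

Theorem 1 concerns only the top of the curve. But $Q_\beta$ does not depend on the source, so we can choose a source for which this regime covers the entire curve.

**Theorem 2.** *(i) The channel of a refinable problem is not obtuse.*

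*(ii) For every acute channel with at least one row of full support, there is a full-support source for which the problem is refinable.*

**Proof.** (i) If the channel is obtuse, pick $\rho\in(1,\rho^*)\setminus\mathcal R$. By Theorem 1(iii), $(\beta,\rho\beta)$ does not refine for large $\beta$.

(ii) Let $p_{t_0}$ have full support, so that every $D_{xt_0}$ is finite. Take $\beta_0$ from Theorem 1(i), and choose the source

$$p:=Q_{\beta_0}(\cdot,t_0).$$

It has full support by Proposition 1(i). Now $w_{\beta_0}$ is the point mass at $t_0$, so $\lambda(\beta_0)=0$. For all $\beta\ge\beta_0$ we have $w_\beta=Q_\beta^{-1}Q_{\beta_0}w_{\beta_0}\ge0$.

Thus $\lambda(\beta)$ is continuous and nondecreasing on $[\beta_0,\infty)$, and takes every value in $(0,H(X))$. Proposition 2(ii) gives SR for every sequence of such values. A final parameter $H(X)$ is handled by the bottleneck $T=X$. □

Positive channels with $1\in\mathcal R$ form a Lebesgue-null set, because (1) is a nonzero analytic function of the rows. So *almost every positive channel admits a refinable source if and only if it is acute*.

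## 3. The Size of a Refinable Problem

Many rows cannot fit into a simplex of fixed dimension without making $\rho^*$ large.

**Proposition 3.** *Every positive channel satisfies $\rho^*\ge n^{1/(k-1)}-1$. If $n=g^{k-1}$ for an integer $g\ge2$, some positive channel has $\rho^*$ at most twice this bound.*

**Proof.** Write $\rho=\rho^*$. Regard $\theta_t:=\log p_t$ as a point of $\mathbb R^k/\mathbb R\mathbf 1$, and let $P$ be the convex hull of these $n$ points. For $x\ne z$, the affine function

$$\ell(\theta):=\langle p_z-p_x,\theta\rangle+H(p_z)-H(p_x)$$

satisfies $\ell(\theta_t)=D_{xt}-D_{zt}$. Hence $-\rho D_{zx}\le\ell\le\rho D_{xz}$ on $P$, while $\ell(\theta_x)=-D_{zx}$ and $\ell(\theta_z)=D_{xz}$.

Consider the homothetic copies $P_x:=(\rho\theta_x+P)/(1+\rho)\subseteq P$. The function $\ell$ is at most $\rho(D_{xz}-D_{zx})/(1+\rho)$ on $P_x$, and at least this value on $P_z$. It is not constant on $P$, so the $n$ copies have disjoint relative interiors. Comparing volumes gives $n\le(1+\rho)^{\dim P}\le(1+\rho)^{k-1}$.

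The second statement is proved in Appendix B.1. □

Let $N(k)$ be the largest $n$ among refinable problems with $k$ labels. Let $N_+(k)$ be the same maximum restricted to positive channels.

**Theorem 3.** *We have $N_+(2)=2$. For $k\ge3$,*

$$2^{k-2}+1\ \le\ N_+(k)\ \le\ 2^{k-1}-1,$$

$$1+\max_{2\le j<k}\binom kj2^{j-2}\ \le\ N(k)\ \le\ \frac{3^k-1}2 .$$

*In particular, $N_+(3)=3$ and $N(k)=\Omega(3^k/\sqrt k)$.*

**Proof.** *Upper bounds.* A refinable problem has $\rho^*=1$ by Theorem 2(i). If the channel is positive, Proposition 3 gives $n\le2^{k-1}$, and Appendix B.2 excludes equality for $k\ge3$.

In general, the rows with a given support $S$ form a positive non-obtuse channel into $S$. There are therefore at most $2^{|S|-1}$ of them. Summing over nonempty $S$ gives $(3^k-1)/2$.

*Lower bounds.* By Theorem 2(ii), it suffices to construct acute channels with a row of full support. For $S\subseteq\mathcal Y$ of size $j\ge2$, let $\pi_S$ be the uniform law on $S$. By (GH), the space of zero-sum vectors supported in $S$ contains an acute set $A_S$ of $2^{j-2}+1$ points. Translate it so that $0\in A_S$. For three rows $\pi_S+\delta v$ with distinct $v_x,v_z,v_t\in A_S$, the right-hand side of (1) equals

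$$j\delta^2\langle v_x-v_z,v_t-v_z\rangle+O(\delta^3), \tag{4}$$

which is positive for small $\delta>0$. Taking $S=\mathcal Y$ proves the lower bound on $N_+(k)$, including for $k=2$.

For $N(k)$, fix $2\le j<k$. Take the row $\pi_{\mathcal Y}$ and all rows $\pi_S+\delta v$ with $|S|=j$ and $v\in A_S\setminus\{0\}$. The supports in a triple are nested. So $p_x$ and $p_z$ share a support $S$ of size $j$, and $p_t$ either has support $S$ or equals $\pi_{\mathcal Y}$.

In the latter case, replacing $p_t$ by $\pi_S$ leaves the right-hand side of (1) unchanged, since $p_x-p_z$ sums to zero. Then (4) applies with $v_t=0$. The channel is therefore acute. Taking $j=\lfloor2k/3\rfloor$, Stirling's formula gives the order $3^k/\sqrt k$. □

The binary case solved in [2] is thus the only one of its kind: no finite positive problem with binary $Y$ and three or more distinct rows is refinable, whatever its source.

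The theorem also has a decision-theoretic reading, by [2, Proposition 8]. In a problem exceeding the upper bounds, there are pairs of optimal sensors, both arbitrarily close to lossless, such that the coarser one is strictly better at some task.

## 4. Soft Successive Refinement at High Resolution

In [2], the lack of SR is measured by the unique information [18]

$$UI(X:T_1\setminus T_2):=\min_q I_q(X;T_1|T_2),$$

where $q$ ranges over the joint laws with the prescribed marginals on $(X,T_1)$ and $(X,T_2)$. At high resolution, this minimum can be read off the obtuse triples.

**Theorem 4.** *Fix an obtuse channel, any source, and $\rho\in(1,\rho^*)\setminus\mathcal R$. Let $E$ be the minimum of $\rho D_{xz}+D_{zt}$ over the triples of ratio greater than $\rho$, and let $\mathcal W$ be the set of those triples that attain it. Then, as $\beta\to\infty$,*

$$UI(X:T_\beta\setminus T_{\rho\beta})=(1+o(1))\,e^{-\beta E}\sum_{(x,z,t)\in\mathcal W}p(t).$$

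**Proof.** See Appendix C. The optimal coupling has to suppress each route $x\to z\to t$ in $\mathcal W$. To first order, the cost is the probability that the route would otherwise have had. □

Since $E\ge(1+\rho)D_{\min}$, Equation (3) shows that in this regime

$$UI(X:T_\beta\setminus T_{\rho\beta})=o\big(H(X|T_\beta)\,H(X|T_{\rho\beta})\big).$$

The loss is positive, yet smaller than the product of the two residual entropies. This is a rigorous instance of the small but nonzero values observed in [2].

## 5. Limitations and Future Work

Theorem 3 determines the exponential growth rates, $2$ and $3$, but not the exact maxima in general. It does not cover infinite source alphabets.

The source in Theorem 2(ii) is concentrated near one symbol. For uniform sources, our upper bounds still apply, but our large examples are only shown to be refinable near the top of the curve. It would be interesting to know the largest possible *entropy* of a refinable source with $k$ labels.

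Two borderline cases remain undecided: non-obtuse channels with an exact right angle, and the ratios in $\mathcal R$ below $\rho^*$. In both, leading terms can cancel, so finer expansions are needed.

## 6. Conclusions

For finite IB problems, successive refinement is constrained by the angles between the rows of the channel. One obtuse angle rules out refinability for every source, while a positive acute channel always admits a refinable source. This limits a refinable problem with $k$ labels to $\Theta(2^k)$ distinguishable symbols in the positive case, and to $3^{k-o(k)}$ in general. In larger problems, the same angles govern how far apart nested high-resolution bottlenecks must be, and how much is lost when they are closer.

## Appendix A. Section 2 Details

### Appendix A.1. Proof of Proposition 1

**Construction.** Let $V_t$ be the space of zero-sum vectors supported in $\operatorname{supp}p_t$. For $D_{xt}<\infty$ and $u\in V_t$, put

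$$\varphi_{xt}(u,h):=\frac1h\sum_{y\in\operatorname{supp}p_t}p_x(y)\log\Big(1+\frac{h\,u(y)}{p_t(y)}\Big).$$

For bounded $u$, this extends analytically across $h=0$. We have $\varphi_{xt}(0,h)=0$ and $\varphi_{tt}(u,0)=0$. When $h=1/\beta$,

$$-\beta D(p_x\|p_t+hu)=-\beta D_{xt}+\varphi_{xt}(u,h).$$

Consider the following system in the unknowns $a_t\in\mathbb R$ and $u_t\in V_t$, for $t\in\mathcal X$. Its parameters are $h$ and $\eta=(\eta_{xt})$, and the sums run over $x\neq t$ with $D_{xt}<\infty$:

$$e^{a_t+\varphi_{tt}(u_t,h)}+h\sum_x\eta_{xt}e^{a_x+\varphi_{xt}(u_t,h)}=1,\qquad u_t=\sum_x\eta_{xt}e^{a_x+\varphi_{xt}(u_t,h)}(p_x-p_t).$$

At $(h,\eta)=0$ it reads $e^{a_t}=1$, $u_t=0$, with identity Jacobian at the solution. The implicit function theorem gives an analytic solution for small $(h,\eta)$. By local uniqueness, it vanishes whenever $\eta=0$.

Now set $h=1/\beta$ and $\eta_{xt}=\beta e^{-\beta D_{xt}}$, and define

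$$s_t:=p_t+u_t/\beta,\qquad Q_\beta(x,t):=e^{a_x-\beta D(p_x\|s_t)} .$$

The two equations say that $Q_\beta(\cdot,t)$ is a probability vector and that $\kappa Q_\beta(\cdot,t)=s_t$. The function $\varepsilon_{xt}=a_x+\varphi_{xt}(u_t,h)$ is analytic in $(h,\eta)$ and vanishes at $\eta=0$. So it and its $\beta$-derivative are $O(\beta e^{-\beta D_{\min}})$. Since $s_t$ and $p_t$ have the same support, (i) follows. The matrix $Q_\beta$ tends to the identity, so it is eventually invertible.

**Global optimality.** Define the continuous function $K(s):=\sum_xe^{a_x-\beta D(p_x\|s)}$ on $\Delta_{\mathcal Y}$. Where $K(s)>0$, put $r_s(x):=e^{a_x-\beta D(p_x\|s)}/K(s)$. The identity $\sum_xr(x)D(p_x\|s)=\sum_xr(x)D(p_x\|\kappa r)+D(\kappa r\|s)$ gives

$$G_\beta(r)-\langle a,r\rangle+\beta D(\kappa r\|s)=D(r\|r_s)-\log K(s). \tag{A1}$$

We have $K(s_t)=1$ and $r_{s_t}=Q_\beta(\cdot,t)$. Taking $s=\kappa r$ in (A1), point (ii) follows once we show that every maximiser of $K$ is one of the $s_t$.

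Let $s$ be a maximiser, so $K(s)\ge1$, and let $r=r_s$. Applying (A1) at $(r,\kappa r)$ gives $G_\beta(r)-\langle a,r\rangle\ge-\log K(s)$. Applying it at $(r,s)$ then gives $s=\kappa r$.

For large $\beta$ all $e^{a_x}\le2$, so some $t$ has $D(p_t\|s)\le\log(2n)/\beta$. The rows are distinct, so Pinsker's inequality gives a constant $c_1>0$ with $D(p_x\|s)\ge c_1$ for $x\ne t$. Hence $r(x)\le2e^{-c_1\beta}$ for $x\ne t$.

Let $\delta$ be the $r$-mass of $\{x:D_{xt}=\infty\}$, and let $c_2$ be the smallest positive entry of the channel. Each such $x$ has a label $y$ with $p_x(y)\ge c_2$ and $p_t(y)=0$. For this label $s(y)\le\delta$, so

$$r(x)\le2e^{\beta H(p_x)}s(y)^{\beta p_x(y)}\le2(k\delta^{c_2})^\beta .$$

As $\delta$ is exponentially small, summing gives $\delta\le2n\delta^2$ for large $\beta$, which forces $\delta=0$.

Consequently $u:=\beta(s-p_t)$ lies in $V_t$ and tends to $0$. Both $u$ and $u_t$ are fixed points, in the unit ball of $V_t$, of the map

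$$v\longmapsto\beta\big(\kappa r_{p_t+hv}-p_t\big)=\frac{\sum_x\eta_{xt}e^{a_x+\varphi_{xt}(v,h)}(p_x-p_t)}{e^{a_t+\varphi_{tt}(v,h)}+h\sum_x\eta_{xt}e^{a_x+\varphi_{xt}(v,h)}} .$$

On that ball, the denominator tends uniformly to $1$, and the $\varphi_{xt}$ and their derivatives are bounded. The map thus has Lipschitz constant $O(|\eta|)<1$. Hence $u=u_t$ and $s=s_t$. □

### Appendix A.2. Proof of Proposition 2

(i) By (2) and Proposition 1(ii), the Lagrangian is at least $\langle a_\beta,p\rangle-G_\beta(p)$. Equality holds exactly when all decoders are columns of $Q_\beta$, and their total weights must then be $w_\beta$. So $T_\beta$ is the unique minimiser, in the stated sense. Any $T$ with $I(X;T)\le\lambda(\beta)$ and $I(Y;T)\ge I(Y;T_\beta)$ is also a minimiser. This proves that $T_\beta$ is the unique bottleneck.

Continuity is clear. Adding the optimality inequalities for $I(X;T)/\beta-I(Y;T)$ at two values of $\beta$ shows that $\lambda$ is nondecreasing. If $\lambda(\beta)=\lambda(\beta')$ for large $\beta<\beta'$, uniqueness gives $Q_\beta=Q_{\beta'}$, as both matrices are near the identity. This is impossible, because the nonzero off-diagonal entries are eventually strictly decreasing.

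(ii) The matrices $M_i:=Q_{\beta_{i+1}}^{-1}Q_{\beta_i}$ are column-stochastic, and $M_iw_{\beta_i}=w_{\beta_{i+1}}$. The required coupling is

$$Q_{\beta_L}(x,t_L)\,M_{L-1}(t_L,t_{L-1})\cdots M_1(t_2,t_1)\,w_{\beta_1}(t_1).$$

(iii) Under $X-T_2-T_1$, each decoder of $T_1$ is a mixture of decoders of $T_2$. By (i) and $w_{\beta_1}>0$, each column of $Q_{\beta_1}$ is then a mixture of columns of $Q_{\beta_2}$. The converse is (ii). □

### Appendix A.3. Proof of Theorem 1

Write $Q_i:=Q_{\beta_i}$ and $M:=Q_2^{-1}Q_1$. Fix $t$, and let $\mathcal X_t:=\{x:D_{xt}<\infty\}$. Since inclusion of supports is transitive, the space of vectors supported in $\mathcal X_t$ is invariant under $Q_\beta$, and hence under its inverse. So column $t$ of $M$, and of $Q_\beta^{-1}Q_\beta'$, is supported in $\mathcal X_t$. For $x,z\in\mathcal X_t$, put

$$B(x,z):=Q_2(x,z)\,e^{\beta_1(D_{xt}-D_{zt})}=(1+o(1))\,e^{-\beta_2D_{xz}-\beta_1D_{zt}+\beta_1D_{xt}} .$$

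**(i)** Let $A_\beta:=-Q_\beta^{-1}Q'_\beta$ and $b(x):=e^{\beta D_{xt}}A_\beta(x,t)$. With $\beta_1=\beta_2=\beta$, the equation $Q_\beta A_\beta=-Q'_\beta$ reads $(Bb)(x)=D_{xt}+o(1)$.

By acuteness, $B(x,z)$ tends to $1$ if $z\in\{x,t\}$ and to $0$ otherwise. The limiting system is $b(t)=0$ and $b(x)+b(t)=D_{xt}$ for $x\ne t$. It is invertible, so $b(x)\to D_{xt}$. After enlarging $\beta_0$, all off-diagonal entries of $A_\beta$ are therefore nonnegative.

Now $\partial M/\partial\beta_2=A_{\beta_2}M$, with $M=I$ at $\beta_2=\beta_1$. On any compact interval, choose $\sigma$ with $A_\beta+\sigma I\ge0$. Then $e^{\sigma\beta_2}M$ solves a linear equation with nonnegative coefficients and initial value, so $M\ge0$ by Picard iteration. The statement on SR follows from Proposition 2 and (3).

**(ii)** Let $b(x):=e^{\beta_1D_{xt}}M(x,t)$, so that $Bb=\mathbf 1+o(1)$. For distinct $x,z\in\mathcal X_t$ we have $D_{xt}-D_{zt}\le\rho^*D_{xz}$, including when $x$ or $z$ equals $t$. Hence $B(x,z)\le2e^{-CD_{\min}}$, while $B(x,x)=1+o(1)$. For large $C$, the matrix $B$ is close to the identity, and so $b>0$.

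**(iii)** Assume $M\ge0$ along the sequence, and $\rho\notin\mathcal R$. Let $\tau:=\min(1,\beta_2-\beta_1)$. For $x\in\mathcal X_t\setminus\{t\}$, the logarithmic derivative of $Q_\beta(x,t)$ tends to $-D_{xt}$. Hence

$$Q_1(x,t)-Q_2(x,t)=\Theta(\tau e^{-\beta_1D_{xt}}).$$

This holds for every $t$, and the columns sum to one, so $M-I=Q_2^{-1}(Q_1-Q_2)=o(\tau)$. It follows that

$$\sum_{z\ne t}Q_2(x,z)M(z,t)=Q_1(x,t)-Q_2(x,t)M(t,t)=\Theta(\tau e^{-\beta_1D_{xt}}).$$

Pass to a subsequence along which $\nu(z):=\lim-\beta_1^{-1}\log(M(z,t)/\tau)$ exists in the extended reals for every $z\ne t$. All terms of the sum are nonnegative. The term $z=x$ gives $\nu(x)\ge D_{xt}$, and the whole sum gives

$$D_{xt}=\min_{z\in\mathcal X_t\setminus\{t\}}\big(\rho D_{xz}+\nu(z)\big). \tag{A2}$$

Suppose that $\nu(x)>D_{xt}$ for some $x$, and choose such an $x$ with $D_{xt}$ smallest. The minimum in (A2) is attained at some $z\ne x$. Then $D_{zt}\le\nu(z)<D_{xt}$, so $\nu(z)=D_{zt}$ by the choice of $x$. Thus $(x,z,t)$ is a triple of ratio $\rho$, a contradiction.

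Therefore $\nu(z)=D_{zt}$ throughout, and (A2) says that every triple ending in $t$ has ratio at most $\rho$. Since $t$ is arbitrary and $\rho\ge1$, we get $\rho\ge\rho^*$. □

## Appendix B. Section 3 Details

### Appendix B.1. Sharpness in Proposition 3

Embed the grid $\{1,\dots,g\}^{k-1}$ isometrically in the zero-sum hyperplane, and take the rows $\pi_{\mathcal Y}+\delta x$. As $\delta\to0$, we have $D_{xt}\sim\frac k2\delta^2|x-t|^2$. The ratio of $(x,z,t)$ therefore tends to

$$\frac{\sum_i(x_i-z_i)(x_i+z_i-2t_i)}{\sum_i(x_i-z_i)^2}\le2g-3.$$

The inequality holds because $x_i\ne z_i$ implies both $|x_i+z_i-2t_i|\le2g-3$ and $|x_i-z_i|\le(x_i-z_i)^2$. For small $\delta$, we obtain $\rho^*\le2(g-1)$. □

### Appendix B.2. Excluding $n=2^{k-1}$

Suppose that a positive non-obtuse channel has $2^{k-1}$ rows, with $k\ge3$. By (1), the function $\langle\cdot,\theta_t-\theta_z\rangle$ on the rows is minimal at $p_z$ and maximal at $p_t$. These two values differ by $D_{zt}+D_{tz}>0$. So the rows are antipodal, and by (DG) they are the vertices of a parallelotope. Its edge vectors $u_1,\dots,u_{k-1}$ span the zero-sum hyperplane.

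If $p_t-p_z=\pm u_i$ and $j\ne i$, then for a suitable common sign both $p_z\pm u_j$ and $p_t\pm u_j$ are rows. Minimality at $p_z$ and maximality at $p_t$ give

$$\langle u_j,\theta_t-\theta_z\rangle=0 . \tag{B1}$$

Take a two-dimensional face with vertices $m\pm u\pm v$, where $u=u_i/2$ and $v=u_j/2$. Write $\theta_{\pm\pm}:=\log(m\pm u\pm v)$, with operations taken coordinatewise. Consider

$$\theta_{++}+\theta_{--}-\theta_{+-}-\theta_{-+}=\log\frac{m^2-(u+v)^2}{m^2-(u-v)^2}.$$

This vector is a difference of two increments of $\theta$ along $u_i$, and also a difference of two increments along $u_j$. By (B1), it is orthogonal to every edge vector, so it is constant. Hence $|u(y)+v(y)|-|u(y)-v(y)|$ has the same sign, possibly zero, for all $y$.

Equation (B1) also gives

$$\begin{aligned}&\langle u+v,\theta_{++}-\theta_{--}\rangle-\langle u-v,\theta_{+-}-\theta_{-+}\rangle\\&\quad=\langle u,(\theta_{++}-\theta_{+-})+(\theta_{-+}-\theta_{--})\rangle+\langle v,(\theta_{++}-\theta_{-+})+(\theta_{+-}-\theta_{--})\rangle=0.\end{aligned}$$

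The left-hand side equals $\sum_y[f_y(u(y)+v(y))-f_y(u(y)-v(y))]$, where $f_y(s):=s\log\frac{m(y)+s}{m(y)-s}$ is even and strictly increasing in $|s|$. The common sign must therefore be zero, which means that $u(y)v(y)=0$ for all $y$.

So the $k-1$ edge vectors have pairwise disjoint supports. Each has at least two nonzero entries, since it sums to zero. Hence $2(k-1)\le k$, contradicting $k\ge3$. □

## Appendix C. Section 4 Details

We prove Theorem 4. Write $Q_1:=Q_\beta$, $Q_2:=Q_{\rho\beta}$, $M:=Q_2^{-1}Q_1$ and $\alpha_t:=p(t)e^{-\beta E}$. Arrays are indexed by the values $(x,z,t)$ of $(X,T_{\rho\beta},T_\beta)$. The letter $c$ denotes positive constants, and a quantity is *negligible* if it is $O(e^{-\beta(E+c)})$.

Put $\gamma_{xt}:=\min(D_{xt},E)$. For all $x\ne z$ and all $t$,

$$\rho D_{xz}+\gamma_{zt}>\gamma_{xt}\quad\text{unless }(x,z,t)\in\mathcal W. \tag{C1}$$

This is immediate if $D_{zt}\ge E$, if $D_{xz}=\infty$, or if $t\in\{x,z\}$. Otherwise $(x,z,t)$ is a triple, and its ratio differs from $\rho$. If the ratio is smaller, the left-hand side exceeds $D_{xt}$. If it is larger, the left-hand side exceeds $E$ outside $\mathcal W$. On $\mathcal W$, both sides equal $E$, and $D_{zt}<E<D_{xt}$.

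### Appendix C.1. Upper Bound

Fix $t$, and let $b(x):=e^{\beta\gamma_{xt}}M(x,t)$. By (C1), the equation $Q_2M=Q_1$ becomes

$$\big(I+J+O(e^{-c\beta})\big)b=\big(\mathbf 1[D_{xt}\le E]\big)_x+O(e^{-c\beta}),\qquad J(x,z):=\mathbf 1[(x,z,t)\in\mathcal W].$$

Since $J(x,z)=1$ forces $D_{zt}<E<D_{xt}$, we have $J^2=0$. Therefore

$$b(x)=\mathbf 1[D_{xt}\le E]-\#\{z:(x,z,t)\in\mathcal W\}+O(e^{-c\beta}). \tag{C2}$$

The signed array $Q_2(x,z)M(z,t)w_\beta(t)$ has exactly the prescribed marginals. Let $r$ be the array obtained by replacing $M$ with its positive part. By (C2), this adds $\alpha_t$ to the entry $(x,x,t)$ for each $(x,z,t)\in\mathcal W$, up to negligible terms.

Now form $\tilde q$ from $r$ by three changes for each $(x,z,t)\in\mathcal W$:

- set the entry $(x,z,t)$, which is $\alpha_t$ up to a negligible term, to zero;
- add $\alpha_t$ to the entry $(x,z,z)$;
- subtract $\alpha_t$ from the entry $(x,x,z)$.

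These changes cancel the excess in both marginals, up to negligible terms. The last two entries have orders $e^{-\rho\beta D_{xz}}$ and $e^{-\beta D_{xz}}$, both exponentially larger than $\alpha_t$. So $\tilde q\ge0$, and these entries contribute only negligible second-order terms to

$$\sum\Big(\tilde q\log\frac{\tilde q}r-\tilde q+r\Big)=(1+o(1))\sum_{\mathcal W}\alpha_t . \tag{C3}$$

Let $\hat r(x,z,t):=\tilde q(x,z)\tilde q(z,t)/\tilde q(z)$, formed from the marginals of $\tilde q$, and let $F(\tilde q):=\sum\tilde q\log(\tilde q/\hat r)$. For a probability array, $F$ is $I(X;T_\beta|T_{\rho\beta})$. Both $r$ and $\hat r$ factor into a function of $(x,z)$ times a function of $(z,t)$. Hence the left-hand side of (C3) equals

$$F(\tilde q)+\sum\Big(\hat r\log\frac{\hat r}{r}-\hat r+r\Big)\ \ge\ F(\tilde q).$$

It remains to make the marginals exact, which we do by the standard rounding procedure [19]. For each $x$, scale down the rows and then the columns of $\tilde q(x,\cdot,\cdot)$ that exceed their prescribed sums. Then add the normalised product of the remaining deficits. This changes the array negligibly. Since $F$ is a finite sum of terms $\pm s\log s$ in the entries and marginals, it also changes negligibly. Thus $UI\le(1+o(1))\sum_{\mathcal W}\alpha_t$.

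### Appendix C.2. Lower Bound

Let $q$ be an optimal coupling, and let $U=O(e^{-\beta E})$ be its value. Let $\mu(z,t)$ be its marginal on the two bottlenecks, and redefine $r(x,z,t):=Q_2(x,z)\mu(z,t)$. Then

$$U=D(q\|r)\ge\sum\big(\sqrt q-\sqrt r\big)^2 . \tag{C4}$$

In particular, $r\le2q+2U$ and $q\le2r+2U$ entrywise. The first inequality at $(z,z,t)$, together with $q(z,z,t)\le Q_1(z,t)$, gives $\mu(z,t)=O(e^{-\beta\gamma_{zt}})$ for all $z,t$.

Fix $(x,z,t)\in\mathcal W$. Since $D_{zt}<E$, no $(z,z',t)$ belongs to $\mathcal W$. By (C1), $r(z,z',t)=o(e^{-\beta D_{zt}})$ for every $z'\ne z$. The second inequality gives the same estimate for $q(z,z',t)$. Consequently,

$$\mu(z,t)\ge q(z,z,t)=Q_1(z,t)w_\beta(t)-\sum_{z'\ne z}q(z,z',t)=(p(t)+o(1))e^{-\beta D_{zt}} .$$

Hence $r(x,z,t)\ge(1-o(1))\alpha_t$, whereas $q(x,z,t)\le Q_1(x,t)=o(\alpha_t)$. Keeping only the terms of (C4) indexed by $\mathcal W$ gives $U\ge(1-o(1))\sum_{\mathcal W}\alpha_t$. □
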